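# Multi link compression of incompatible measurements with commuting operator side information

Claude

*Autonomous unpublished manuscript*

## Abstract

Centralised multi link measurement compression sends the two marginals of one POVM over two links, either of which may fail. We ask what it costs when the links must instead deliver two *incompatible* measurements. We take the input to be maximally mixed, and we allow the receiver's side information to be arbitrarily entangled with the sender, in the commuting operator model. For any two distinct qubit bases we find the exact rate region. Each link needs one bit, and together they need $2+\Delta(\theta)$ bits, where $\Delta$ is an explicit series in the elliptic nome of the angle $\theta$ between the bases. For irreducible pairs of bases in any dimension we give inner and outer bounds, which meet when all nonzero overlaps are equal. For such pairs, both links can run at Winter's rate if and only if the bases are mutually unbiased. Our converses cover finite dimensional side information as a special case. Our protocols use amalgamated free products of von Neumann algebras, and we do not know whether finite dimensional entanglement can always match them.

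## 1 Introduction

The outcome of a quantum measurement usually contains more bits than the measurement has learnt about the system. Winter [2] showed that, given enough public coins, Alice can convey the outcome $X$ of a POVM to Bob with $I(X:R)$ bits per copy, where $R$ purifies her input. Wilde et al. [3] reduced this rate when Bob holds quantum side information, and Anshu, Jain and Warsi [4] treated the one shot setting.

Chakraborty, Padakandla and Sen [1] made the problem robust to failure. Alice is given a POVM with outcomes $(x,y)$ and has two links to Bob, one of which an adversary may switch off. The $X$ link alone must deliver $x$, and the $Y$ link alone must deliver $y$. They gave one shot and asymptotic achievable regions in the presence of side information. Høst-Madsen [5] studied a related problem with two receivers.

In both works the two measurements are obtained from a single POVM. This is unavoidable when all the resources are classical, since Bob could run both of his decoders. But Bob's side information in [1] is quantum, and his decoders need not commute. Consider the teleportation of a qubit [6]. One of Alice's two bits tells Bob whether a bit flip has occurred, and the other whether a phase flip has occurred. The first bit alone lets him measure her qubit in the computational basis. The second alone lets him measure it in the Hadamard basis. So two incompatible measurements travel on separate links, each at Winter's rate.

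This example depends on the algebra of the Pauli matrices. What do two arbitrary bases cost?

We study this question in the following setting, which is defined precisely in Section 2.

1. Alice holds $n$ maximally mixed $d$-dimensional systems. Two orthonormal bases $\{|x\rangle\}$ and $\{|y\rangle\}$ of $\mathbb C^d$ are fixed.
2. She sends one classical message on each link, at rates $R_X$ and $R_Y$, without knowing which link will survive.
3. From the $X$ message Bob must simulate the first measurement on all the copies. From the $Y$ message he must simulate the second. Alice keeps no record of the outcomes, so this is a non-feedback simulation.
4. The side information is free. It may be any state shared by Alice and Bob in the commuting operator model.

Teleportation adapted to one of the bases achieves the sum rate $3\log d$, by sending the shift on one link and the whole Bell outcome on the other. Our main theorem finds the optimum for qubits.

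Let $h$ denote the binary entropy. For $\theta\in(0,\pi/2)$, let $q\in(0,1)$ be the unique solution of

$$\cos\theta=\prod_{j\ge1}\Big(\frac{1-q^{2j-1}}{1+q^{2j-1}}\Big)^4 .\tag{1}$$

This is the elliptic nome of the modulus $\sin\theta$. Define

$$h_j:=h\Big(\frac1{1+q^j}\Big),\qquad \Delta(\theta):=1-2\sum_{j\ge1}(-1)^{j-1}h_j,$$

and put $\Delta(\pi/2):=0$.

**Theorem 1 (Two qubit bases).** *Consider two qubit bases whose Bloch axes meet at an angle $\theta\in(0,\pi/2]$. For maximally mixed inputs and commuting operator side information, the rate region is*

$$R_X\ge1,\qquad R_Y\ge1,\qquad R_X+R_Y\ge2+\Delta(\theta).$$

For example, $\Delta(\pi/3)\approx0.314$ and $\Delta(\pi/4)\approx0.539$. As $\theta\to0$ we have $q\to0$, so the optimal sum rate tends to three bits. At $\theta=0$ two bits suffice, since Alice can measure and send the outcome twice. Thus the most expensive pairs are those which are almost compatible.

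In general dimension, put $c_{xy}:=|\langle x|y\rangle|^2$. Call the pair of bases *irreducible* if the bipartite graph joining $x$ to $y$ whenever $c_{xy}>0$ is connected.

**Theorem 2 (Any dimension).** *Let $c:=\max c_{xy}$ and $H(Y|X):=-\frac1d\sum_{x,y}c_{xy}\log c_{xy}$. For maximally mixed inputs and commuting operator side information, the rate region contains every pair with*

$$R_X,R_Y\ge\log d,\qquad R_X+R_Y\ge3\log d+\log c .$$

*If the bases are irreducible, every pair in the rate region satisfies*

$$R_X,R_Y\ge\log d,\qquad R_X+R_Y\ge3\log d-H(Y|X).$$

The constant $c$ is the overlap in the Maassen–Uffink uncertainty relation [7]. The theorem has the following consequence.

**Corollary 1.** *In the same setting, suppose that the bases are irreducible.*

1. *The pair $(\log d,\log d)$ lies in the rate region if and only if the bases are mutually unbiased.*
2. *If every nonzero overlap equals $1/k$, the rate region is exactly $R_X,R_Y\ge\log d$, $R_X+R_Y\ge3\log d-\log k$.*

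So the splitting of teleportation into two useful halves needs no group structure. Asymptotically, it is available for every complex Hadamard matrix.

Two matters remain open. The bounds of Theorem 2 differ when the nonzero overlaps are unequal, and we find the exact answer for all such pairs only when $d=2$. Also, our protocols use infinite dimensional side information. For finite dimensional side information our converses still apply, but we do not claim achievability beyond what ordinary teleportation gives.

### 1.1 Constructing the Protocol

In teleportation, Alice's outcome $(a,b)$ tells Bob where in his system the input has landed. Here the location of the first basis must depend only on $a$, and that of the second only on $b$. The difficulty is to fit many copies of the two bases into one algebra so that *every* pair $(a,b)$ is correctly aligned.

We do this in three steps.

1. We pad the two bases with classical outcomes until they become uncorrelated. The amount of padding is determined by the largest overlap.
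2. We take free copies of the second basis while holding the first fixed. We then take free copies of the first while holding all the copies of the second fixed.
3. A second moment estimate shows that the resulting maximally entangled projections nearly form a POVM for Alice.

The last step is a two-party covering argument, like those in [1, 8, 9]. The doubling in the second step resembles a construction of Wise for square complexes [10].

Teleportation in the commuting operator model was studied by Conlon et al. [11], for a single message. The closest precedent we know for Corollary 1 is the theorem of Gromada [12] and of Chan and Martin [13] that real Hadamard matrices of the same size are quantum isomorphic. Their methods are different and they do not consider communication rates.

The protocol tolerates a small perturbation of the bases, and over many copies this can reduce the largest overlap exponentially. For qubits we build an optimal perturbation from theta functions, in the style of the inversion relations of exactly solved lattice models [14].

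### 1.2 Proving Optimality

Our converse passes the reference system through an auxiliary channel, following Ozarow's converse for multiple descriptions [15]. If the channel has output $S$, it gives

$$R_X+R_Y\ge3\log d-\big[H(X|S)+H(Y|S)-H(A|S)\big].$$

The expression in brackets is the one in the uncertainty relation with quantum memory of Berta et al. [16]. A classical $S$ gives Theorem 2. For Theorem 1 we take $S$ to be a system of free fermions with equally spaced energy levels. This choice is suggested by the reduced states of the Ising chain found by Peschel, Kaulke and Legeza [17].

### 1.3 Organisation

Section 2 defines the model and collects the facts we use. Section 3 proves the technical lemmas. Section 4 gives the one shot protocol and the converse, and Section 5 deduces the results stated above. The theta function identities are verified in the Appendix.

## 2 Preliminaries: The Model and Relevant Quantities

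Logarithms are to base two unless written $\ln$.

### 2.1 Protocols

Let $A$ and $R$ have dimension $D$, and let $|\Phi\rangle^{RA}=D^{-1/2}\sum_k|k\rangle|k\rangle$. Transposes are taken in the basis $\{|k\rangle\}$. We write $P_x=|x\rangle\langle x|$ and $Q_y=|y\rangle\langle y|$ for the two measurements, and $\mathbb M_D$ for the $D\times D$ matrices.

**Definition 1 (Protocol).** The *side information* consists of a Hilbert space $\mathcal H$, a unit vector $\Omega\in\mathcal H$ and a von Neumann algebra $\mathcal B$ on $\mathcal H$. Bob acts in $\mathcal B$, and Alice acts in the commutant $\mathcal B'$. An $(M_X,M_Y)$ protocol consists of

1. a POVM $\{\Lambda_{ab}\}\subset\mathbb M_D\otimes\mathcal B'$ for Alice, where $a\in[M_X]$ and $b\in[M_Y]$;
2. POVMs $\{E^a_x\}_x$ and $\{F^b_y\}_y$ in $\mathcal B$ for Bob.

Its success probabilities are

$$p_X=\frac1D\sum_{a,b,x}\langle x,\Omega|\Lambda_{ab}E^a_x|x,\Omega\rangle,\qquad p_Y=\frac1D\sum_{a,b,y}\langle y,\Omega|\Lambda_{ab}F^b_y|y,\Omega\rangle,$$

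and its *error* is $\epsilon=1-\min\{p_X,p_Y\}$.

An ordinary bipartite state is the case $\mathcal H=\mathcal H_1\otimes\mathcal H_2$ and $\mathcal B=1\otimes B(\mathcal H_2)$. Public coins can be included in the side information.

**Remark 1.** This error is equivalent to the usual one for non-feedback measurement compression. Run the protocol on $\Phi$, and let $\omega_x$ be the unnormalised state of $R$ when Bob outputs $x$. Then $\sum_x\omega_x=1/D$ and $p_X=\sum_x\operatorname{Tr}[\omega_xP_x^T]$. The gentle measurement lemma and the inequality $P_x^T\omega_xP_x^T\le P_x^T/D$ give

$$\sum_x\|\omega_x-P_x^T/D\|_1\le2\sqrt\epsilon+\epsilon.\tag{2}$$

Conversely, $1-p_X$ is at most the left hand side of (2).

**Definition 2 (Rate region).** A pair $(R_X,R_Y)$ is *achievable* if the $n$-fold tensor powers of the two bases have protocols with $M_X\le2^{nR_X}$, $M_Y\le2^{nR_Y}$ and error tending to zero. The *rate region* is the closure of the set of achievable pairs.

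### 2.2 Entropies

For a finite dimensional system $S$, a von Neumann algebra $\mathcal C$ and a normal state $\omega$, define

$$H(S|\mathcal C):=-D(\omega^{S\mathcal C}\,\|\,\operatorname{Tr}\otimes\,\omega^{\mathcal C}),\qquad I(S:\mathcal C):=H(S)-H(S|\mathcal C),$$

using Araki's relative entropy.

**Fact 1 ([18], Chapter 5).** We have $|H(S|\mathcal C)|\le\log|S|$, and $H(S|\mathcal C)\ge0$ when $S$ is classical. A channel acting on $\mathcal C$ cannot decrease $H(S|\mathcal C)$. The chain rule $H(ST|\mathcal C)=H(S|T\mathcal C)+H(T|\mathcal C)$ holds.

It follows that $I(S_1\cdots S_n:\mathcal C)\ge\sum_jI(S_j:\mathcal C)$ when $S_1,\dots,S_n$ are in a product state.

### 2.3 Other Useful Tools

A *tracial algebra* is a von Neumann algebra with a faithful normal tracial state $\tau$. We write $\|g\|_2^2=\tau(g^\dagger g)$. The trace preserving conditional expectation onto a unital subalgebra $\mathcal D$ is denoted by $\mathbb E_{\mathcal D}$. It is the orthogonal projection onto $\mathcal D$ in this norm.

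**Fact 2 (Amalgamated free products [19]).** Let $\mathcal D\subset\mathcal N$ be tracial algebras and let $k\ge1$. There is a tracial algebra generated by trace preserving copies $\mathcal N_1,\dots,\mathcal N_k$ of $\mathcal N$ which agree on $\mathcal D$, and in which $\mathbb E_{\mathcal D}$ vanishes on all reduced words. A *reduced word* is a product $g_1\cdots g_r$ with $r\ge1$, $g_i\in\mathcal N_{j_i}$, $\mathbb E_{\mathcal D}g_i=0$ and $j_i\ne j_{i+1}$. In particular:

1. if $g$ and $g'$ lie in different copies, then $\tau(g^\dagger g')=\tau\big((\mathbb E_{\mathcal D}g)^\dagger\,\mathbb E_{\mathcal D}g'\big)$;
2. a reduced word is orthogonal to $\mathcal N_j$ unless $r=1$ and $j_1=j$.

**Fact 3 (Fermionic Gaussian states [20]).** Let $\xi_1,\dots,\xi_{2L}$ be anticommuting Hermitian unitaries on $L$ qubits, and let $\Gamma$ be a real antisymmetric contraction of order $2L$. There is a unique state with $\langle i\xi_k\xi_l\rangle=\Gamma_{kl}$ for $k\ne l$, whose odd moments vanish and whose even moments obey Wick's rule. If $i\Gamma$ has eigenvalues $\pm\lambda_1,\dots,\pm\lambda_L$, the entropy of this state is $\sum_j\tilde h(\lambda_j)$, where $\tilde h(\lambda):=h\big(\frac{1+\lambda}2\big)$.

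## 3 Technical Tools

We need four tools:

1. an extension lemma, which provides Bob's algebra;
2. a rigidity lemma for the converse;
3. a way to flatten the overlaps of two qubit bases;
4. a quantum memory which shows that this flattening is optimal.

### 3.1 A Free Extension Lemma

**Lemma 1.** *Let $\mathcal N$ be a tracial algebra with unital subalgebras $\mathcal P,\mathcal Q$ such that $\tau(ef)=\tau(e)\tau(f)$ for all $e\in\mathcal P$ and $f\in\mathcal Q$. For any $M_X,M_Y$ there are a tracial algebra $\mathcal B$ and unital trace preserving embeddings $\pi_{ab}:\mathcal N\to\mathcal B$, for $a\in[M_X]$ and $b\in[M_Y]$, with the following properties.*

1. *The restriction of $\pi_{ab}$ to $\mathcal P$ depends only on $a$, and its restriction to $\mathcal Q$ depends only on $b$.*
2. *For every $g\in\mathcal N$ with $\tau(g)=0$,*

$$\Big\|\frac1{M_XM_Y}\sum_{a,b}\pi_{ab}(g)\Big\|_2^2\le\frac{\|g\|_2^2}{M_XM_Y}+\frac{\|\mathbb E_{\mathcal P}g\|_2^2}{M_X}+\frac{\|\mathbb E_{\mathcal Q}g\|_2^2}{M_Y}.$$

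**Proof.** Let $\mathcal M$ be the free product of $M_Y$ copies of $\mathcal N$, amalgamated over $\mathcal P$. Write $g_b$ for the image of $g$ in the copy $\mathcal N_b$. Let $\mathcal D\subset\mathcal M$ be the von Neumann algebra generated by the copies $\mathcal Q_b$ of $\mathcal Q$. Let $\mathcal B$ be the free product of $M_X$ copies of $\mathcal M$, amalgamated over $\mathcal D$. Define $\pi_{ab}(g)$ to be the image of $g_b$ in copy number $a$. The first property holds by construction.

We claim that

$$\mathbb E_{\mathcal D}(g_b)=(\mathbb E_{\mathcal Q}g)_b.\tag{3}$$

The algebra $\mathcal D$ is the weakly closed span of $1$ and the products $f_1\cdots f_r$, where $f_i\in\mathcal Q_{b_i}$, $\tau(f_i)=0$ and $b_i\ne b_{i+1}$. By hypothesis, $\mathbb E_{\mathcal P}$ vanishes on the traceless elements of $\mathcal Q$. So these products are reduced words in $\mathcal M$. By Fact 2, each of them either lies in $\mathcal Q_b$ or is orthogonal to $\mathcal N_b$. Hence $(g-\mathbb E_{\mathcal Q}g)_b$ is orthogonal to $\mathcal D$, which proves (3).

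Now let $\tau(g)=0$. Fact 2 and (3) give

$$\tau\big(\pi_{ab}(g)^\dagger\pi_{a'b'}(g)\big)=\begin{cases}\|g\|_2^2&a=a',\ b=b',\\ \|\mathbb E_{\mathcal P}g\|_2^2&a=a',\ b\ne b',\\ \|\mathbb E_{\mathcal Q}g\|_2^2&a\ne a',\ b=b',\\ \|\mathbb E_{\mathcal P}\mathbb E_{\mathcal Q}g\|_2^2=0&a\ne a',\ b\ne b'.\end{cases}$$

Averaging over $a,b,a',b'$ proves the second property. ∎

### 3.2 A Rigidity Lemma

A system which can predict both measurements must contain the whole input.

**Lemma 2.** *Fix an irreducible pair of bases of $\mathbb C^d$. Let $\omega$ be a normal state on $\mathbb M_d\otimes\mathcal C$ whose marginal on the first factor $R$ is maximally mixed. Suppose that $\mathcal C$ contains POVMs $E,F$ with*

$$\sum_x\omega(P_x^T\otimes E_x)\ge1-\epsilon,\qquad\sum_y\omega(Q_y^T\otimes F_y)\ge1-\epsilon .$$

*Then $I(R:\mathcal C)\ge2\log d-f(\epsilon)$, where $f$ depends only on the bases and $f(\epsilon)\to0$ as $\epsilon\to0$.*

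**Proof.** Represent $\omega$ by a unit vector $\Psi$. Since $E_x^2\le E_x$, we have $\sum_x\|(E_x-P_x^T)\Psi\|^2\le2\epsilon$, and likewise for $F$. Operators on $R$ commute with $\mathcal C$, so we may replace the letters of a word one at a time. For every fixed noncommutative polynomial $u$ this gives

$$\big\|\big(u(E,F)-u(P,Q)^T\big)\Psi\big\|=O(\sqrt\epsilon).\tag{4}$$

By irreducibility, only scalars commute with all the $P_x$ and $Q_y$, so these projections generate $\mathbb M_d$. Choose polynomials with $u_k(P,Q)=|1\rangle\langle k|$. Put $K_k=u_k(E,F)$ and $T=\sum_kK_k^\dagger K_k$. Then (4) gives $\|(T-1)\Psi\|=O(\sqrt\epsilon)$. Hence the contraction

$$V=\sum_k|k\rangle^{A'}\otimes K_k\max(1,T)^{-1/2}$$

satisfies

$$V\Psi=\sum_k|k\rangle^{A'}\otimes(|k\rangle\langle1|)^R\,\Psi+O(\sqrt\epsilon)=|\Phi\rangle^{A'R}\otimes\sqrt d\,\langle1|^R\Psi+O(\sqrt\epsilon).$$

The leading term is a unit vector. Complete $V$ to a channel from $\mathcal C$ to $A'$. Its output on $A'R$ is $O(\sqrt\epsilon)$-close to $\Phi$. The lemma follows from data processing and the continuity of entropy on $A'R$. ∎

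### 3.3 Flattening the Overlaps of Two Qubit Bases

Fix $\theta\in(0,\pi/2)$ and let $q$ be as in (1). Put $\eta=-\ln q$ and $\gamma=\frac12(1-\Delta(\theta))\ln2$. For $\zeta\in\mathbb C$ write $z=e^{\eta\zeta}$, $z^{1/2}=e^{\eta\zeta/2}$ and $[t]=(1+tz)(1+t/z)$. Define

$$\varrho(\zeta):=q^{1/2}\big(z^{1/2}+z^{-1/2}\big)\prod_{j\ge1}\frac{[q^{4j}]}{[q^{4j-2}]}.\tag{5}$$

This function is periodic in $\operatorname{Im}\zeta$ and holomorphic for $|\operatorname{Re}\zeta|<2$. The next lemma is proved in the Appendix.

**Lemma 3.** *The function $\varrho$ is even and is real on the imaginary axis. It satisfies $\varrho(0)=\tan(\theta/2)$, and $|\varrho(\zeta)|=1$ whenever $\operatorname{Re}\zeta$ is an odd integer. Moreover there is a function $w$, bounded and holomorphic near the strip $0\le\operatorname{Re}\zeta\le1$, such that*

1. *$|w|^2(1+\varrho^2)=1$ when $\operatorname{Re}\zeta=0$;*
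2. *$|w|=1$ when $\operatorname{Re}\zeta=1$;*
3. *$w(0)>0$ and $w'(0)=\gamma\,w(0)$.*

**Lemma 4 (Flattening).** *For two qubit bases at angle $\theta$, there are contractions $W_n$ on $(\mathbb C^2)^{\otimes n}$ with*

$$2^{-n}\operatorname{Tr}W_n\to1,\qquad\max_{x^n,y^n}|\langle x^n|W_n|y^n\rangle|^2\le2^{-n(1-\Delta(\theta))+o(n)}.$$

**Proof.** Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Choose the labels and phases of the basis vectors so that the matrix $(\langle x|y\rangle)$ is $e^{\theta J/2}$. In the basis $\{|x\rangle\}$ define

$$W(\zeta)=w(\zeta)\big(1+\varrho(\zeta)J\big)e^{-\theta J/2}.$$

The matrix $(\langle x|W(\zeta)|y\rangle)$ is then $w(1+\varrho J)$. By Lemma 3, $W(\zeta)$ is unitary when $\operatorname{Re}\zeta=0$, and every $\langle x|W(\zeta)|y\rangle$ has modulus one when $\operatorname{Re}\zeta=1$. Also $W(0)=1$. Since $\varrho'(0)=0$, we have $W'(0)=\gamma\cdot1$.

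Let $L=n^{2/3}$, and let $\mu(t)=\sin^2(Lt)/(\pi Lt^2)$ be the Fejér probability density. Set

$$W_n=\int_{\mathbb R}\mu(t)\,e^{-i\gamma nt}\,W(it)^{\otimes n}\,dt.$$

This is an average of unitaries, and so it is a contraction.

We have $\frac12e^{-i\gamma t}\operatorname{Tr}W(it)=1+O(t^2)$, and this quantity has modulus at most one. Substituting $t=s/L$ and using $n/L^2\to0$, dominated convergence gives $2^{-n}\operatorname{Tr}W_n\to1$.

To bound the overlaps, move the contour from $\mathbb R$ to $\mathbb R-i$. This is allowed because $\mu$ is entire and decays as $|t|^{-2}$ between the two lines, while the other factors are bounded there. Since $|\mu(t-i)|\le e^{2L}/(\pi L(1+t^2))$, we obtain

$$|\langle x^n|W_n|y^n\rangle|\le e^{-\gamma n}\int_{\mathbb R}|\mu(t-i)|\,dt\le e^{-\gamma n+2L}.$$

Squaring proves the lemma. ∎

### 3.4 A Fermionic Memory

Given a state on $AS$, we write $H(X|S)$ and $H(Y|S)$ for the conditional entropies after $A$ is measured in the first and second basis respectively.

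**Lemma 5.** *For two qubit bases at angle $\theta\in(0,\pi/2)$, there is a sequence of finite dimensional states $\nu^{AS}$, each with $\nu^A=1/2$, along which*

$$H(X|S)+H(Y|S)-H(A|S)\longrightarrow1-\Delta(\theta).$$

**Proof.** We first explain how to prescribe the spectrum of a covariance matrix. Consider a rational function

$$m(\lambda)=\lambda-\sum_p\frac{r_p}{\lambda-p},\qquad r_p=r_{-p}>0,\tag{6}$$

whose poles form a finite symmetric set of reals. Its zeros are real and interlace its poles. Conversely, an odd rational function with $m(\lambda)/\lambda\to1$ has this form if its zeros and poles are real, simple and interlacing.

Let $\Gamma_0$ be the direct sum of a block $pJ$ for each positive pole, and a zero block of order one if $0$ is a pole. Let $v$ have the entry $\sqrt{2r_p}$ in the first coordinate of the block $pJ$, the entry $\sqrt{r_0}$ in the zero block, and zeros elsewhere. Then

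$$\Gamma[m]:=\begin{pmatrix}0&v^T\\-v&\Gamma_0\end{pmatrix}\quad\text{satisfies}\quad\det(\lambda-i\Gamma[m])=m(\lambda)\det(\lambda-i\Gamma_0),$$

by taking a Schur complement. So the eigenvalues of $i\Gamma_0$ are the poles of $m$, and those of $i\Gamma[m]$ are its zeros.

**The state.** Put $t_j=\tanh(j\eta)$. For $N\ge1$ define

$$m_1(\lambda)=\frac{\prod_{j=1}^N(\lambda^2-t_{2j-1}^2)}{\lambda\prod_{j=1}^{N-1}(\lambda^2-t_{2j}^2)},\qquad m_2(\lambda)=\frac{\lambda^2-1}{m_1(\lambda)}.$$

Both functions have the form (6), and their zeros lie in $[-1,1]$. Hence $\Gamma[m_1]\oplus\Gamma[m_2]\oplus0$ is an antisymmetric contraction of order $4N+2$.

Let $S$ consist of $2N$ qubits, with $4N$ Majorana operators and parity operator $\Pi$. On $AS$, add the two Majorana operators $\xi_1=\sigma_1\otimes\Pi$ and $\xi_2=\sigma_2\otimes\Pi$. Assign $\xi_i$ to the first row of $\Gamma[m_i]$, and assign the Majorana operators of $S$ to the remaining rows. Let $\nu$ be the resulting Gaussian state.

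The operators $\sigma_1,\sigma_2$ on $A$ are odd monomials, and $\langle\xi_1\xi_2\rangle=0$. Hence $\nu^A=1/2$. We choose the Pauli matrices so that the two measured observables are $\cos\frac\theta2\,\sigma_1\pm\sin\frac\theta2\,\sigma_2$.

**Its entropies.** On $S$, the eigenvalues are $0,0,\pm t_1,\dots,\pm t_{2N-1}$. On $AS$ they are the same numbers together with $\pm1$. By Fact 3, $H(A|S)=0$.

Measuring the first observable on $A$ is the conditional expectation onto the algebra generated by $S$ and $\xi=\cos\frac\theta2\,\xi_1+\sin\frac\theta2\,\xi_2$. It deletes all monomials containing the orthogonal combination of $\xi_1$ and $\xi_2$. The resulting state is Gaussian. Apart from two zero rows and columns, its covariance matrix is $\Gamma[m]$ up to a reordering, where

$$m=\cos^2\tfrac\theta2\;m_1+\sin^2\tfrac\theta2\;m_2 .$$

The second observable gives the same function $m$. Its poles are $0,\pm t_1,\dots,\pm t_{2N-1}$. So its positive zeros $\lambda_1,\dots,\lambda_{2N}$ satisfy $t_{j-1}<\lambda_j<t_j$ for $j<2N$, and $t_{2N-1}<\lambda_{2N}\le1$. Therefore

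$$H(X|S)=H(Y|S)=\sum_{j=1}^{2N}\tilde h(\lambda_j)-\sum_{j=1}^{2N-1}\tilde h(t_j).\tag{7}$$

**The limit.** As $N\to\infty$, the function $m_1$ converges locally uniformly, away from $\pm1$ and its poles, to

$$m_1^\infty(\lambda)=\frac{\lambda^2-1}\lambda\prod_{j\ge1}\frac{\lambda^2-t_{2j-1}^2}{\lambda^2-t_{2j}^2}.$$

Put $\lambda=\tanh u$ and $\zeta=(2u+i\pi)/\eta$, so that $z=-e^{2u}$. Then

$$\lambda^2-t_j^2=-\frac{[q^{2j}]}{(1+q^{2j})^2\cosh^2u}.$$

Comparing with (5), we get

$$m_1^\infty(\tanh u)\cosh u=-i\,\frac{\varrho(0)}{\varrho(\zeta)}.$$

At $u=(j-\frac12)\eta$ we have $\operatorname{Re}\zeta=2j-1$. Since $m_1^\infty$ is real there, Lemma 3 gives $(m_1^\infty)^2=\tan^2\frac\theta2\,(1-\lambda^2)$. This says exactly that the limit of $m$ vanishes at $\tanh((j-\frac12)\eta)$, a point of $(t_{j-1},t_j)$.

The limit of $m$ is not identically zero, since it has a pole at $0$. By Hurwitz's theorem, $\lambda_j\to\tanh((j-\frac12)\eta)$ for each fixed $j$. Hence $\tilde h(\lambda_j)\to h_{2j-1}$, while $\tilde h(t_j)=h_{2j}$. The bound $\tilde h(\lambda_j)\le\tilde h(t_{j-1})$ is summable in $j$. So (7) tends to $\sum_{j\ge1}(-1)^{j-1}h_j=\frac12(1-\Delta(\theta))$. ∎

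## 4 Multi Link Compression of Incompatible Measurements

### 4.1 One Shot Achievability

**Proposition 1.** *Fix two bases of $\mathbb C^D$ and a contraction $W\in\mathbb M_D$. Let $c\ge1/D$ satisfy $|\langle x|W|y\rangle|^2\le c$ for all $x,y$. Then for all $M_X,M_Y$ there is a protocol with commuting operator side information whose error is at most*

$$2\Big(1-\frac{|\operatorname{Tr}W|}D\Big)+2\delta,\qquad\text{where}\quad\delta^2=\frac{16cD^3}{M_XM_Y}+\frac{4D}{M_X}+\frac{4D}{M_Y}.$$

**Proof.**

**Padding the bases.** Define isometries $V_1,V_2:\mathbb C^D\to\mathbb C^{2D}$ by

$$V_1\psi=\psi\oplus0,\qquad V_2\psi=W\psi\oplus\sqrt{1-W^\dagger W}\,\psi,$$

so that $V_1^\dagger V_2=W$. Put $p=1/(4D)$ and $s=p^2/c$. Note that $s\le p/4$.

Let $\mathcal N$ be the direct sum of $\mathbb M_{2D}$ and a commutative algebra with atoms $(x,y)$, where each coordinate may also take an extra value $\perp$. On $\mathbb M_{2D}$ let $\tau=s\operatorname{Tr}$. For $x,y\ne\perp$, give the atoms the masses

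$$m_{xy}=p^2-s|\langle x|W|y\rangle|^2,\qquad m_{x\perp}=p-s-\sum_{y\ne\perp}m_{xy},\qquad m_{\perp y}=p-s-\sum_{x\ne\perp}m_{xy}.$$

These are nonnegative, because $sc=p^2$ and $Dp^2=p/4$. The total mass assigned so far is at most $2Ds+2D(p-s)=1/2$. Give the rest to $(\perp,\perp)$, and discard any atom of mass zero.

For $x,y\ne\perp$ define projections

$$e_x=V_1P_xV_1^\dagger\oplus\mathbf 1_{\{x\}\times\cdot},\qquad f_y=V_2Q_yV_2^\dagger\oplus\mathbf 1_{\cdot\times\{y\}}.$$

Complete them to projective measurements with $e_\perp$ and $f_\perp$, which have trace $3/4$. By construction,

$$\tau(e_x)=\tau(f_y)=p,\qquad\tau(e_xf_y)=p^2\qquad(x,y\ne\perp).$$

So the algebras $\mathcal P$ and $\mathcal Q$ spanned by these two measurements satisfy the hypothesis of Lemma 1.

**Side information and Bob's decoders.** Take $\mathcal B$ and $\pi_{ab}$ from Lemma 1. Let $\mathcal B$ act on $\mathcal H=L^2(\mathcal B,\tau)$ by left multiplication, and let $\Omega=1$. Bob uses

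$$E^a_x=\pi_{ab}(e_x),\qquad F^b_y=\pi_{ab}(f_y),$$

and outputs an arbitrary symbol on the outcome $\perp$. By Lemma 1, each decoder depends only on its own message.

Right multiplications lie in $\mathcal B'$. Transposition on $\mathbb M_D$, tensored with right multiplication, is an anti-isomorphism from $\mathbb M_D\otimes\mathcal B$ onto $\mathbb M_D\otimes\mathcal B'$. It therefore turns any POVM $\{L_{ab}\}\subset\mathbb M_D\otimes\mathcal B$ into a POVM for Alice. Write $\hat\tau=\frac1D\operatorname{Tr}\otimes\,\tau$, and extend $\pi_{ab}$ and the conditional expectations by the identity map on $\mathbb M_D$. Definition 1 then gives

$$p_X\ge\sum_{a,b}\hat\tau\big(L_{ab}\,\pi_{ab}(\mathbf P)\big),\qquad p_Y\ge\sum_{a,b}\hat\tau\big(L_{ab}\,\pi_{ab}(\mathbf Q)\big),\tag{8}$$

where $\mathbf P=\sum_{x\ne\perp}P_x^T\otimes e_x$ and $\mathbf Q=\sum_{y\ne\perp}Q_y^T\otimes f_y$ are projections.

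**POVM construction.** Let $\varphi_i=(1\otimes V_i)\Phi$. Then

$$\mathbf P\varphi_1=\varphi_1,\qquad\mathbf Q\varphi_2=\varphi_2,\qquad\langle\varphi_1|\varphi_2\rangle=\operatorname{Tr}W/D.$$

Define $G=\frac Ds|\varphi_1\rangle\langle\varphi_1|\in\mathbb M_D\otimes\mathcal N$. It satisfies

$$(\mathrm{id}\otimes\tau)G=1,\qquad\|G\|_2^2=\frac Ds=16cD^3,\qquad\hat\tau(G\mathbf P)=1,\qquad\hat\tau(G\mathbf Q)\ge\frac{|\operatorname{Tr}W|^2}{D^2}.$$

Next, $\mathbb E_{\mathcal P}G=\sum_xT_x\otimes e_x/\tau(e_x)$, where the sum includes $\perp$ and the matrices $T_x=(\mathrm{id}\otimes\tau)(Ge_x)$ are positive and sum to $1$. So $0\le\mathbb E_{\mathcal P}G\le1/p$. Since its trace is one, $\|\mathbb E_{\mathcal P}G\|_2^2\le4D$. The same argument applies to $\mathcal Q$.

Put $G_{ab}=\pi_{ab}(G)$, and let $\bar G$ be the average of the $G_{ab}$. Applying Lemma 1 to each matrix entry of $G-1$ gives

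$$\|\bar G-1\|_2\le\delta.$$

Let $T=\max(1,\bar G)^{-1/2}$ and $L_{ab}=TG_{ab}T/(M_XM_Y)$. These operators sum to $T^2\bar G\le1$. We add the remainder to any one outcome, which can only increase (8).

**Error analysis.** Write $\|\cdot\|$ for the root mean square over $(a,b)$ of the 2-norm. Then

$$\|(1-T)G_{ab}^{1/2}\|^2=\hat\tau\big((1-T)^2\bar G\big)=\hat\tau\big((\bar G^{1/2}-1)_+^2\big)\le\delta^2 .$$

By (8) and the triangle inequality,

$$\sqrt{p_Y}\ge\|\pi_{ab}(\mathbf Q)TG_{ab}^{1/2}\|\ge\sqrt{\hat\tau(G\mathbf Q)}-\delta\ge\frac{|\operatorname{Tr}W|}D-\delta .$$

In the same way $\sqrt{p_X}\ge1-\delta$. The stated error bound follows. ∎

**Remark 2.** If both links survive, Bob knows the embedding $\pi_{ab}$ and can extract the range of $V_1$. The last estimate, with $|\varphi_1\rangle\langle\varphi_1|$ in place of $\mathbf Q$, shows that he then recovers Alice's input with entanglement fidelity at least $1-2\delta$. So the protocol teleports when nothing fails, and delivers the prescribed measurement when one link does.

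### 4.2 The Converse

**Proposition 2.** *Fix an irreducible pair of bases of $\mathbb C^d$, and a finite dimensional state $\nu^{AS}$ with $\nu^A=1/d$. Every pair in the rate region satisfies $R_X,R_Y\ge\log d$ and*

$$R_X+R_Y\ge3\log d-\big[H(X|S)+H(Y|S)-H(A|S)\big]_\nu .$$

**Proof.** Run a protocol with error $\epsilon$ on $\Phi^{\otimes n}$. Let $\mathcal C$ denote the system $ab\mathcal B$ after Alice's measurement. Since $\nu^A$ is maximally mixed, there is a channel from $R$ to $S$ which takes $\Phi$ to $\nu$. Apply it to each reference system to obtain $S^n$. Below, $o(1)$ denotes a quantity which tends to zero with $\epsilon$, uniformly in $n$ and in the protocol.

Alice's measurement does not affect the marginal on $R^n\mathcal B$, which is therefore a product state. Fact 1 gives

$$\log M_X\ge H(a|\mathcal B)=I(S^n:a\mathcal B)+H(a|S^n\mathcal B).$$

Bob's output $\hat X^n$ is obtained by measuring $a\mathcal B$. Each of its coordinates has error at most $\epsilon$. By (2) for a single copy and the continuity of entropy,

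$$I(S^n:a\mathcal B)\ge\sum_jI(S_j:\hat X_j)\ge n\big(I(X:S)_\nu-o(1)\big).$$

The choice $S=R$ gives $R_X\ge\log d$. The same statements hold for the $Y$ link. Adding the bounds for the two links and using subadditivity, we get

$$\log M_XM_Y\ge n\big(I(X:S)_\nu+I(Y:S)_\nu-o(1)\big)+H(ab|S^n\mathcal B).\tag{9}$$

To bound the last term, expand $H(ab|\mathcal B)$ in two ways:

$$I(S^n:\mathcal C)+H(ab|S^n\mathcal B)=I(R^n:\mathcal C)+H(ab|R^n\mathcal B)\ge I(R^n:\mathcal C).$$

The system $\mathcal C$ is the output of a channel acting on $A^n$, so $I(S^n:\mathcal C)\le nI(A:S)_\nu$. Also, $\mathcal C$ contains both messages and so can predict either measurement on each $R_j$. Lemma 2 gives

$$I(R^n:\mathcal C)\ge\sum_jI(R_j:\mathcal C)\ge n\big(2\log d-o(1)\big).$$

Substituting into (9) and letting $\epsilon\to0$, we find

$$R_X+R_Y\ge2\log d+I(X:S)_\nu+I(Y:S)_\nu-I(A:S)_\nu .$$

This is the claimed bound, since $H(X)=H(Y)=H(A)=\log d$. ∎

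## 5 Asymptotic IID Analysis

**Proof of Theorem 2.** Apply Proposition 1 to the tensor power bases, with $D=d^n$ and $W=1$. Their largest overlap is $c^n\ge d^{-n}$. If the stated inequalities hold strictly, then $\delta$ tends to zero exponentially in $n$. Taking the closure gives the inner bound.

For the outer bound, apply Proposition 2 to $\nu=\frac1d\sum_xP_x\otimes|x\rangle\langle x|^S$. This state has $H(X|S)=H(A|S)=0$ and $H(Y|S)=H(Y|X)$. ∎

**Proof of Corollary 1.** If every nonzero overlap is $1/k$, then $-\log c=H(Y|X)=\log k$, so the two bounds coincide. Mutually unbiased bases are the case $k=d$. For any other pair $H(Y|X)<\log d$, and the sum rate must exceed $2\log d$. ∎

**Proof of Theorem 1.** The case $\theta=\pi/2$ is contained in Corollary 1, so let $\theta<\pi/2$.

Suppose that $R_X,R_Y>1$ and $R_X+R_Y>2+\Delta(\theta)$. Apply Proposition 1 with $D=2^n$, with the contraction $W_n$ of Lemma 4, and with

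$$c=\max\big\{2^{-n},\,2^{-n(1-\Delta(\theta))+o(n)}\big\}.$$

Then $\delta\to0$ and $|\operatorname{Tr}W_n|/D\to1$. So the pair is achievable.

Conversely, the two bases are irreducible because $\theta>0$. Apply Proposition 2 to the states of Lemma 5 and pass to the limit. This gives $R_X,R_Y\ge1$ and $R_X+R_Y\ge3-(1-\Delta(\theta))=2+\Delta(\theta)$. ∎

## Appendix

### A Proof of Lemma 3

**Properties of $\varrho$.** Define

$$\alpha(\zeta)=\sum_{m\in\mathbb Z}q^{2m^2}z^m,\qquad\beta(\zeta)=\sum_{m\in\mathbb Z+1/2}q^{2m^2}z^m .$$

Let $C=\prod_{j\ge1}(1-q^{4j})$. The Jacobi triple product identity gives

$$\alpha=C\prod_{j\ge1}[q^{4j-2}],\qquad\beta=C\,q^{1/2}\big(z^{1/2}+z^{-1/2}\big)\prod_{j\ge1}[q^{4j}].$$

Thus $\varrho=\beta/\alpha$. Both series are even in $\zeta$ and real on both axes.

Completing the square gives $\alpha(2-\zeta)=e^{\eta(1-\zeta)/2}\beta(\zeta)$, and hence $\varrho(2-\zeta)=1/\varrho(\zeta)$. When $\operatorname{Re}\zeta=1$ we have $2-\zeta=\bar\zeta$, so $|\varrho|=1$ on this line. Evenness gives $\varrho(\zeta+2)=1/\varrho(\zeta)$, which extends this to every odd real part.

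Next, expand $\alpha^2\pm\beta^2$ as a double sum over $(m,m')$, and change variables to $m+m'$ and $m-m'$. These range over all pairs of integers. We get $\alpha^2\pm\beta^2=\Theta_\pm(0)\,\Theta_\pm(\zeta)$, where

$$\Theta_\pm(\zeta)=\sum_{k\in\mathbb Z}(\pm1)^kq^{k^2}z^k=\prod_{j\ge1}(1-q^{2j})\,[\pm q^{2j-1}].$$

By (1),

$$\frac{1-\varrho(0)^2}{1+\varrho(0)^2}=\frac{\Theta_-(0)^2}{\Theta_+(0)^2}=\cos\theta .$$

Since $\varrho(0)>0$, it follows that $\varrho(0)=\tan(\theta/2)$. The identity with the plus sign also gives

$$1+\varrho^2=e^{2\kappa}\prod_{j\ge1}\frac{[q^{2j-1}]}{[q^{4j-2}]^2},\qquad\kappa:=\sum_{j\ge1}(-1)^{j-1}\ln(1+q^j).\tag{10}$$

**Construction of $w$.** Define integers $k_{-1}=k_0=0$ and, for $l\ge1$,

$$k_{2l-1}=l,\qquad k_{4l-2}=k_{4l}=-2l .$$

For $j\ge1$ they satisfy

$$k_j+k_{j-2}=(-1)^{j-1}j,\qquad k_j-k_{j-2}=\begin{cases}1&j\text{ odd},\\-2&j\equiv2\pmod 4,\\0&j\equiv0\pmod4.\end{cases}$$

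Set

$$w(\zeta)=e^{\kappa(\zeta-1)}\prod_{j\ge1}\Big(\frac{1+q^{j+2}z}{1+q^j/z}\Big)^{k_j}.$$

The product converges locally uniformly and has no zeros or poles for $-1<\operatorname{Re}\zeta<3$. It is periodic in $\operatorname{Im}\zeta$, so $w$ is bounded near the closed strip. Clearly $w(0)>0$.

When $\operatorname{Re}\zeta=1$, the complex conjugate of $1/z$ is $q^2z$. Every factor then has modulus one, so $|w|=1$.

When $\operatorname{Re}\zeta=0$ we have $|z|=1$, and (10) gives

$$|w|^2=e^{-2\kappa}\prod_{j\ge1}[q^j]^{\,k_{j-2}-k_j}=\frac1{1+\varrho^2}.$$

Finally,

$$\frac{w'(0)}{w(0)}=\kappa+\eta\sum_{j\ge1}(k_j+k_{j-2})\frac{q^j}{1+q^j}=\sum_{j\ge1}(-1)^{j-1}\Big(\ln(1+q^j)+\frac{j\eta\,q^j}{1+q^j}\Big).$$

The term in parentheses is $h_j\ln2$. So the sum equals $\frac12(1-\Delta(\theta))\ln2=\gamma$. ∎
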